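# The Limits of Augmenting Sparse Gaussian Covariance Estimation With a Pairwise Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much a pairwise auxiliary network can improve the estimation of a large covariance matrix in operator norm. The data are $T$ independent Gaussian vectors of dimension $N$. Their covariance has bounded norm, variances bounded below, and rows in an $\ell_q$ ball with $0<q<1$. We first find the minimax rate, for every $l$, when the network marks the absolute correlations above $l$. For a fixed radius, $N\ge T$ and $\log N\le T^{q/4}$, the best level improves the thresholding rate $(\log N/T)^{(1-q)/2}$ to $T^{-(1-q)/(2-q)}$. The Network Guided Estimator attains this rate. We then show that no 0–1 network does better if each link is drawn independently, with a probability that is an arbitrary function of that pair's covariance matrix. With three link labels, or any larger fixed number, the best rate becomes $T^{-(2-q)/4}$. All these rates are sharp up to constants.

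## 1 Introduction and Literature Review

Let $X=(X_1,\dots,X_T)$ collect independent draws from $\mathcal N(0,\Sigma)$ in dimension $N$. The sample covariance matrix
$$\hat\Sigma=\frac1TXX^\intercal=[\hat\sigma_{ij}]_{N\times N}$$
is unreliable unless $N$ is small relative to $T$, so larger problems call for structure. A standard choice is the sparsity condition $\max_i\sum_j|\sigma_{ij}|^q\le c_0$. Under it, Bickel and Levina, 2008 and Rothman, Levina, and Zhu, 2009 show that thresholding has operator norm error of order $c_0(\log N/T)^{(1-q)/2}$. Cai and Zhou, 2012 prove, under growth conditions on $N$ and $c_0$, that the sample alone permits nothing better.

Faster rates are known when the positions of the large entries are given. If the variables are ordered and the row tails beyond lag $k$ sum to $O(k^{-\gamma})$, Cai, Zhang, and Zhou, 2010 obtain the leading term $T^{-\gamma/(2\gamma+1)}$. Bien, 2019 extends banding to a known graph. Levina and Vershynin, 2012 and Chen, Gittens, and Tropp, 2012 bound the sampling error on an arbitrary fixed set of entries.

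Ge, Li, Linton, and Liu, 2021 take the positions from an outside network $L$, such as firms mentioned together in the news. Their Network Guided Estimator retains the linked entries of $\hat\Sigma$ and thresholds the rest. For a network of degree $c_1$ they prove the rate
$$c_1\sqrt{\frac{\log N}T}+c_0\Big(\frac{\log N}T\Big)^{(1-q)/2}.\tag{1}$$
Ge, Li, Linton, Liu, and Su, 2024 develop the proposal further and add a banding version.

The bound (1) still contains the whole thresholding rate, although the simulations in the 2021 paper suggest a real gain. There the network marks the correlations above an *observation level* $l$, possibly with random errors, and intermediate values of $l$ perform best. This raises two questions. What is the best attainable rate at each level? Could some other way of generating links do better?

Theorem 1 answers the first question for networks that mark absolute correlations. The minimax risk is U-shaped in $l$. At the best level it matches the rate for ordered variables with the corresponding decay $\gamma=1/q-1$, although no ordering is assumed.

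Theorem 2, the main result, answers the second. It gives one lower bound for all 0–1 networks with independent links, each depending only on the covariance matrix of its own pair. Theorem 3 shows that randomly drawn links with three labels beat this bound, and that any fixed number of further labels adds nothing to the rate. We know of no earlier minimax analysis of these experiments.

Our lower bounds use the bipartite construction and row-by-row testing of Cai and Zhou, 2012. The main new step is Lemma 3, which builds, for an arbitrary link probability function, two priors with different means that the link can barely distinguish. The upper bounds combine the Maurey–Pisier argument (Pisier, 1986) with the inequality of Bandeira and van Handel, 2016. The three-label network adapts the unbiased random sparsification of Achlioptas and McSherry, 2007.

## 2 Estimator and Convergence Rate

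Write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product and $\rho_{ij}$ for the correlations. We use the uniformity class
$$\mathcal U=\Big\{\Sigma\succeq0:\ \|\Sigma\|\le M,\ \ \sigma_{ii}\ge M^{-1}\ \text{ and }\ \sum_j|\sigma_{ij}|^q\le c_0\ \text{ for all } i\Big\}.$$
Given side information $L$, the minimax risk is
$$R(L)=\inf_{\tilde\Sigma}\ \sup_{\Sigma\in\mathcal U}\ E\|\tilde\Sigma(X,L)-\Sigma\|.$$
The estimator may use the parameters of the class and the rule that generates $L$ from $\Sigma$.

**Assumption 1.**

1. The observations are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\in\mathcal U$.
2. The constants $q\in(0,1)$ and $M\ge2$ are fixed. The radius $c_0\ge2$ and the dimension $N$ may vary with $T$, with $N\to\infty$ and $\log N\le T^{q/4}$.

**Remark.** If $c_0$ and the variances are bounded, then $\|\Sigma\|$ is automatically bounded. For growing $c_0$ the norm bound is a restriction, as it is in Cai and Zhou, 2012. We do not assume that thresholding is consistent.

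The relations $\lesssim$ and $\asymp$ hold for all large $T$. Their constants depend only on $q$, $M$ and, where it appears, the number of labels $m$.

Put $s=c_0T^{q/2}$. This bounds the number of entries in a row that exceed $T^{-1/2}$ in absolute value. Define
$$\psi(x)=\begin{cases}\sqrt{x/T},&x\le s^2,\\[2pt] c_0\big\{\log(ex/s^2)/T\big\}^{(1-q)/2},&x>s^2.\end{cases}$$
The function $\psi$ is increasing and $\psi(x)/\sqrt x$ is nonincreasing. Logarithms of this form also occur in Deshpande and Montanari, 2016 and Collier, Comminges, and Tsybakov, 2017.

The *level network* is $L^l_{ij}=\mathbf 1\{|\rho_{ij}|>l\}$. Its degree is at most of order
$$D=\min\{N,\ c_0l^{-q}\},$$
with $D=N$ when $l=0$.

**Theorem 1.** *Under Assumption 1, uniformly in $l\in[0,1)$,*
$$R(L^l)\asymp\varrho(l):=\min\big\{1,\ \psi(N),\ c_0l^{1-q}+\psi(D)\big\}.$$
*Without a network, the minimax risk is of order $\min\{1,\psi(N)\}$.*

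The estimator behind the third term sets unlinked entries to zero. It retains the linked entries when $D\lesssim s^2$. Otherwise it soft-thresholds them at a level of order $\sqrt{\log(eD/s^2)/T}$.

For fixed $c_0$ and $N\ge T$, the theorem gives Table 1.

| Observation level | Order of the minimax risk |
|---|---|
| $\sqrt{\log N/T}\le l<1$ | $(\log N/T)^{(1-q)/2}$ |
| $T^{-1/(2-q)}\le l\le\sqrt{\log N/T}$ | $l^{1-q}$ |
| $T^{-1}\le l\le T^{-1/(2-q)}$ | $(Tl^q)^{-1/2}$ |
| $0\le l\le T^{-1}$ | $\big(T^{-1}\log\min\{N,e/(Tl)\}\big)^{(1-q)/2}$ |

Table 1: The minimax risk against the observation level.

Thus a perfect network at a fixed level, such as $l=0.3$, leaves the worst-case rate unchanged. The same is true of the exact support, $l=0$. A polynomial gain requires a level between $T^{-1}$ and $T^{-1/2}$, so the network must identify correlations that are individually too small to detect in the sample.

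**Remark.** The simulations of Ge, Li, Linton, and Liu, 2021 use nonnegative correlations and mark only the positive ones. The matrices in our proof of the lower bound in Theorem 1 are entrywise nonnegative. The theorem therefore also holds for the network $\mathbf 1\{\rho_{ij}>l\}$ on the nonnegative part of $\mathcal U$.

## 3 The Best Pairwise Network

Call $L$ a *pairwise network with $m$ labels* if both of the following hold.

1. The links $L_{ij}=L_{ji}$, $i<j$, take values in a set of size $m$. They are independent of each other and of $X$.
2. The law of $L_{ij}$ is a known function of $(\sigma_{ii},\sigma_{jj},\sigma_{ij})$.

The function may differ between pairs and may depend on $N$, $T$ and $c_0$. It need not be monotone, symmetric or continuous. Examples with two labels include level networks with random omissions and false links, and thresholded independent news counts whose intensities depend on the correlations.

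Define
$$l_*=(c_0T)^{-1/(2-q)},\qquad k_*=c_0l_*^{-q}=s^{2/(2-q)},\qquad r_*=\sqrt{\frac{\min\{T,N,k_*\}}T}.$$
When $k_*\le\min\{N,T\}$, we have $r_*=c_0^{1/(2-q)}T^{-(1-q)/(2-q)}$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) $R(L)\gtrsim r_*$, uniformly over all pairwise networks with two labels.*

*(b) The same bound holds for nonrandom pairwise networks with a fixed number $m$ of labels. It also holds when the side information is the entire matrix $[\,|\sigma_{ij}|\,]$.*

*(c) $R(L^{l_*})\asymp r_*$. If $k_*\le\min\{N,T\}$, the Network Guided Estimator with network $L^{l_*}$ and threshold $C\sqrt{\log N/T}$, for a large constant $C$, has error $O_p(r_*)$ uniformly over $\mathcal U$.*

So the Network Guided Estimator, given the right level, is rate optimal among all estimators and all binary pairwise networks. The theorem also shows how far such networks can relax sparsity. For $N\ge T$, some binary pairwise network makes the minimax risk vanish if and only if $c_0=o(T^{1-q})$. In comparison, (1) requires $c_0=o\{(T/\log N)^{(1-q)/2}\}$.

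Parts (a) and (b) imply that a faster pairwise network with finitely many labels needs both randomness and a third label. Together these suffice. Put $\pi_{ij}=\min\{1,\sqrt T|\sigma_{ij}|\}$ and draw $L_{ij}\in\{-1,0,1\}$ with
$$P(L_{ij}=\pm1)=\tfrac12\big\{\pi_{ij}\pm(1-\pi_{ij})\sqrt T\sigma_{ij}\big\}.\tag{2}$$
These are probabilities because $(1-\pi_{ij})\sqrt T|\sigma_{ij}|=\pi_{ij}(1-\pi_{ij})$. Estimate $\Sigma$ by
$$\tilde\sigma_{ii}=\hat\sigma_{ii},\qquad\tilde\sigma_{ij}=|L_{ij}|\hat\sigma_{ij}+L_{ij}/\sqrt T\quad(i\ne j).\tag{3}$$

**Theorem 3.** *Under Assumption 1, for each fixed $m\ge3$,*
$$\inf_LR(L)\asymp\sqrt{\frac{\min\{T,N,s\}}T},$$
*where the infimum is over pairwise networks with $m$ labels. If $s\le\min\{N,T\}$, this rate equals $c_0^{1/2}T^{-(2-q)/4}$ and is attained by (2) and (3).*

For example, take $q=1/2$, fixed $c_0$ and $N\ge T$. The best rate is $(\log N/T)^{1/4}$ without a network, $T^{-1/3}$ with two labels and $T^{-3/8}$ with three.

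## 4 Conclusion

For Gaussian data in the class $\mathcal U$ with fixed radius, a binary pairwise network can raise the exponent in (1) from $(1-q)/2$ to $(1-q)/(2-q)$, and no further. The gain comes from locating correlations below the sampling noise. These are worst-case statements, and they leave room for gains at particular matrices.

The best level depends on $q$ and $c_0$, and we have not studied adaptation to them. Networks that reuse the sample, like the one in the empirical study of Ge, Li, Linton, and Liu, 2021, are outside our model.

## Appendix: Proofs

We use four standard facts.

**(F1)** If $U,V$ are centred Gaussian vectors with $\operatorname{Cov}U\preceq\operatorname{Cov}V$, then $E\phi(U)\le E\phi(V)$ for every convex $\phi$.

**(F2)** (Bandeira and van Handel, 2016.) Let an $N\times N$ matrix $W$ have centred entries that are independent, or independent up to symmetry. Suppose they are all Gaussian with standard deviation at most $K$, or all bounded by $K$. If the variances in every row and column sum to at most $v$, then $E\|W\|\lesssim\sqrt v+K\sqrt{\log N}$.

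**(F3)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A standard Gaussian $k\times T$ matrix has expected norm at most $\sqrt k+\sqrt T$.

**(F4)** A sum of independent variables in $[0,K]$ with total mean at most $\mu$ exceeds $x$ with probability at most $\exp[\{(e-1)\mu-x\}/K]$.

Note that $T^{q/2}\le s\le k_*\le s^2$ and $c_0l_*^{1-q}=\sqrt{k_*/T}$. Considering $l\ge l_*$ and $l\le l_*$ separately, and using Assumption 1, we get
$$\varrho(l)\ge r_*,\qquad\varrho(l_*)\le2r_*,\qquad\frac{r_*}{\sqrt{\log N/T}}\to\infty.\tag{4}$$

### A.1 Estimation on a Given Network

Let $\eta_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied to matrices entrywise.

**Lemma 1.** *Let $G$ be a fixed symmetric 0–1 matrix whose row sums are at most an integer $d\in[1,N]$, and let $\Sigma\in\mathcal U$.*

*(a) $E\|G\circ(\hat\Sigma-\Sigma)\|\lesssim\sqrt{(d+\log N)/T}+(d+\log N)/T$.*

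*(b) If $d>s^2$, $s^2\le T$ and $\lambda=8M\sqrt{\log(ed/s^2)/T}$, then $E\|G\circ(\eta_\lambda(\hat\Sigma)-\Sigma)\|\lesssim\psi(d)$.*

*Proof.* For $\lambda\ge0$, set $F(X)=G\circ\eta_\lambda(XX^\intercal/T)$ and $A_{ij}=G_{ij}\mathbf 1\{|\hat\sigma_{ij}|>\lambda\}$. Let $\Delta$ be the largest row sum of $A$. Let $\Lambda$ be the largest norm of a principal submatrix of $\hat\Sigma$ indexed by the support of a row of $A$.

Take an independent copy $X'$ and put $X_\vartheta=X\sin\vartheta+X'\cos\vartheta$. The pair $(X_\vartheta,\partial_\vartheta X_\vartheta)$ has the law of $(X,X')$. The path $F(X_\vartheta)$ is absolutely continuous, and the chain rule holds almost everywhere because $\hat\sigma_{ij}$ has no atoms. Integrating over $[0,\pi/2]$ gives
$$E\|F-EF\|\le E\|F(X)-F(X')\|\le\frac\pi TE\|A\circ(XX'^\intercal)\|.$$

Condition on $X$. By (F1), replacing $X'$ by $\sqrt MZ$, with $Z$ standard Gaussian, can only increase the right side. The columns of $A\circ(XZ^\intercal)$ are independent, and column $j$ has covariance at most $T\Lambda\operatorname{diag}(A_{1j},\dots,A_{Nj})$. Applying (F1) again and then (F2),
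$$E\|F-EF\|\lesssim T^{-1/2}\,E\sqrt{\Lambda(\Delta+\log N)}.\tag{5}$$

For an integer $k\le d$, let $\Lambda_k$ be the largest norm of a principal submatrix of $\hat\Sigma$ indexed by at most $k$ elements of the support of a row of $G$. There are at most $N(ed/k)^k$ such sets. So (F3) and a union bound give
$$E\Lambda_k\lesssim1+\{k\log(ed/k)+\log N\}/T.\tag{6}$$
Part (a) follows from (5) and (6) with $\lambda=0$, $\Delta\le d$ and $\Lambda\le\Lambda_d$.

For (b), regress all variables on variable $i$ to obtain
$$\hat\sigma_{ij}=\sigma_{ij}\hat\sigma_{ii}/\sigma_{ii}+\sqrt{\hat\sigma_{ii}/T}\,z_{ij}.\tag{7}$$
Here $(z_{ij})_j$ is centred Gaussian, independent of $\hat\sigma_{ii}$, with covariance at most $MI$.

*Bias.* The function $x-\eta_\lambda(x)$ is odd, 1-Lipschitz and bounded by $\lambda$, and the last term of (7) is symmetric. Hence $|E\eta_\lambda(\hat\sigma_{ij})-\sigma_{ij}|\le\min\{|\sigma_{ij}|,\lambda\}$. Summing along rows,
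$$\|EF-G\circ\Sigma\|\le c_0\lambda^{1-q}\lesssim\psi(d).$$

*Fluctuation.* Put $y=d/s^2$, $t=2\sqrt{\log(ey)}$ and $k=\lceil\max\{s^2/y,s\}\rceil$. Then $\lambda=4Mt/\sqrt T$ and $\log N\le k\le d$.

Outside an event of probability at most $Ne^{-T/8}$, we have $\hat\sigma_{ii}\le2\sigma_{ii}$ for all $i$. By (7), $|\hat\sigma_{ij}|>\lambda$ then forces $|\sigma_{ij}|>T^{-1/2}$ or $|z_{ij}|>2t\sqrt M$. Consequently
$$\Delta\le s+\max_iV_i^2,\qquad V_i^2=\sum_jG_{ij}\big(|z_{ij}|/\sqrt M-t\big)_+^2.$$
Each $V_i$ is a 1-Lipschitz function of a standard Gaussian vector, and $EV_i^2\le de^{-t^2/2}\le k$. By (F3), and using $\Delta\le N$ on the exceptional event, $E\Delta^2\lesssim k^2$.

Moreover,
$$k\log(ed/k)\lesssim(s^2/y)\log(ey^2)+s\log(eN)\lesssim s^2\le T,$$
so $E\Lambda_k\lesssim1$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, which gives $\Lambda\le(1+\Delta/k)\Lambda_k$. By Cauchy–Schwarz, the right side of (5) is at most
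$$(kT)^{-1/2}E\big[\sqrt{\Lambda_k}\,(\Delta+k)\big]\lesssim\sqrt{k/T}\lesssim s/\sqrt T\le\psi(d).\qquad\square$$

### A.2 A Lower Bound in the Presence of a Network

Fix a pairwise network, an integer $n\le N/2$ and a number $\beta\ge0$. For an $n\times n$ matrix $\Theta$, put $B_{ij}=\beta+\theta_{ij}$ and
$$\Sigma(\Theta)=\begin{pmatrix}I_n&B\\B^\intercal&I_n\end{pmatrix}\oplus I_{N-2n}.$$
Draw independent fair bits $\omega_1,\dots,\omega_n$. Given these, draw the $\theta_{ij}$ independently from finitely supported laws $\nu_{ij}^{\omega_i}$. Let $Y_{ij}$ be the link of the pair $(i,n+j)$. The laws of all other links do not depend on $\Theta$.

**Lemma 2.** *Fix $\kappa>0$. Suppose that $0<b\le\sqrt{\log N/T}$, that $n\alpha/b\to\infty$, and that for all $i,j$:*

1. *$|\theta_{ij}|\le b$ and $E(|\theta_{ij}|\mid\omega_i,Y_{ij})\le\alpha$ almost surely;*
2. *the mean of $\nu_{ij}^1$ exceeds that of $\nu_{ij}^0$ by at least $\kappa\alpha$;*
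3. *the laws of $(Y_{ij})_{j\le n}$ under $\omega_i=0$ and $\omega_i=1$ are within total variation $1/4$;*
4. *$nT\alpha^2e^{6Tb^2}\le1/120$;*
5. *$n(\alpha+\beta)\le1/32$ and $n\{\beta^q+E(|\theta_{ij}|^q\mid\omega_i)\}\le c_0/8$.*

*Then $R(L)\ge\kappa n\alpha/20$ for all large $T$.*

*Proof. Step 1: membership in the class.* Let $\mathcal G$ be the set of $\Theta$ for which all row and column sums of $|\theta_{ij}|$ are at most $1/16$, and those of $|\theta_{ij}|^q$ are at most $c_0/4$. By conditions 1 and 5 and (F4),
$$P(\Theta\notin\mathcal G)\le2ne^{-1/(128b)}+2ne^{-c_0/(32b^q)}\to0,$$
since $b^{-1}\ge b^{-q}\ge T^{3q/8}$. For $\Theta\in\mathcal G$, the absolute row sums of $\Sigma(\Theta)-I$ are at most $1/8$, and $\Sigma(\Theta)\in\mathcal U$.

Let $P_\Theta$ be the law of the sample under $\Sigma(\Theta)$ if $\Theta\in\mathcal G$, and under $I_N$ otherwise. Draw $X$ from $P_\Theta$.

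*Step 2: the sample says little about one row.* Fix $i$, and let $\Theta^0$ be $\Theta$ with row $i$ set to zero. At a cost of $o(1)$ in total variation, draw $X$ from $P_{\Theta^0}$ whenever $\Theta\notin\mathcal G$. Condition on $(\omega,\Theta^0,L)$. We claim that the conditional law of $X$ is within total variation $1/8$ of $P_{\Theta^0}$.

If $\Theta^0\notin\mathcal G$, the two laws coincide. Otherwise write $\Sigma_0=\Sigma(\Theta^0)$ and $\Omega=\Sigma_0^{-1}$. The absolute row sums of $\Omega$ are at most $8/7$. The conditional law of $X$ is a mixture of sample laws $Q_u$ with covariance $\Sigma_0+H_u$, where
$$H_u=e_iu^\intercal+ue_i^\intercal.$$
The vector $u$ has entries $u_{n+j}=\theta_{ij}\mathbf 1\{\Theta\in\mathcal G\}$ for $j\le n$, and zeros elsewhere.

All these covariances have spectrum in $[7/8,9/8]$. The following Gaussian integral therefore converges:
$$\int\frac{dQ_u\,dQ_v}{dQ_0}=\det(I-\Omega H_u\Omega H_v)^{-T/2}.$$
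Put $\zeta_1=\Omega_{ii}\,u^\intercal\Omega v$ and $\zeta_2=(u^\intercal\Omega e_i)(e_i^\intercal\Omega v)$. Since $H_u$ and $H_v$ have rank at most two, the determinant reduces to a $2\times2$ determinant and equals
$$1-2(\zeta_1+\zeta_2)+(\zeta_1-\zeta_2)^2.$$

For $n<j,k\le2n$, define $S_{jk}=\Omega_{ii}|\Omega_{jk}|+|\Omega_{ji}||\Omega_{ik}|$. This matrix is symmetric with row sums at most $2(8/7)^2<3$. Writing $|u|$ for the entrywise absolute value,
$$|\zeta_1|+|\zeta_2|\le|u|^\intercal S|v|\le3/256.$$
The integral is thus at most $\exp(2T|u|^\intercal S|v|)$. Dropping the indicators from $u$ and $v$ only increases this bound.

Enlarge the diagonal of $S/3$ until the matrix is doubly stochastic. By Birkhoff's theorem it is then an average of permutation matrices. Under our conditioning the entries of row $i$ remain independent. Let $(\theta'_{ij})_j$ be an independent copy of that row. Jensen's inequality bounds the $\chi^2$ divergence of the mixture from $Q_0$ by
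$$1+\chi^2\le\max_\tau\prod_{j=1}^nE\exp\big(6T|\theta_{ij}||\theta'_{i\tau(j)}|\big)\le\Big\{1+\frac{\alpha^2}{b^2}\big(e^{6Tb^2}-1\big)\Big\}^n\le e^{1/20},$$
where $\tau$ ranges over permutations. The second inequality uses convexity on $[0,b^2]$ and condition 1. The third uses $e^x-1\le xe^x$ and condition 4. Total variation is at most $\frac12\sqrt{\chi^2}\le1/8$, which proves the claim.

If $X$ were drawn from $P_{\Theta^0}$, only $(Y_{ij})_j$ would carry information about $\omega_i$. By condition 3, every guess of $\omega_i$ would then fail with probability at least $3/8$. In the actual model, every guess based on $(X,L)$ therefore fails with probability at least $1/4-o(1)$.

*Step 3: from rows to the operator norm.* Let $r_i=\sum_jB_{ij}$, and let $\tilde r_i$ be the corresponding sum for an estimator $\tilde\Sigma$. The two means of $r_i$ given $\omega_i$ differ by at least $\kappa n\alpha$. Its conditional variance is at most $nb\alpha=o(n^2\alpha^2)$. So $r_i$ lies within $\kappa n\alpha/4$ of its conditional mean with probability $1-o(1)$.

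Guess $\omega_i$ by the conditional mean nearer to $\tilde r_i$. Step 2 gives, for large $T$ and every $i$,
$$P\big(|\tilde r_i-r_i|\ge\kappa n\alpha/4,\ \Theta\in\mathcal G\big)\ge1/5.$$
Finally, $\|\tilde\Sigma-\Sigma(\Theta)\|\ge n^{-1}\sum_i|\tilde r_i-r_i|$. Taking expectations on the event $\Theta\in\mathcal G$ completes the proof. $\square$

### A.3 Level Networks

*Proof of Theorem 1. Upper bound.* Let $G$ have row sums at most $d\le N$. There is an estimator with risk at most a constant times
$$\psi(d)+\sqrt{\log N/T}+\|\Sigma-G\circ\Sigma\|.$$
Indeed, if $\psi(d)\le1$, use Lemma 1(a) when $d\le s^2$ and Lemma 1(b) otherwise. If $\psi(d)>1$, use the zero estimator, whose risk is at most $M$.

Apply this first with $G$ equal to the matrix of ones and $d=N$. Then apply it with $G=L^l$, which is nonrandom for each $\Sigma$. Linked entries satisfy $|\sigma_{ij}|>l/M$, so we may take $d=\min\{N,\lceil MD\rceil\}$. Unlinked entries satisfy $|\sigma_{ij}|\le Ml$, so
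$$\max_i\sum_j(1-L^l_{ij})|\sigma_{ij}|\le c_0(Ml)^{1-q}.\tag{8}$$
Among these two estimators and zero, choose the one with the smallest bound. By (4), its risk is at most a constant times $\varrho=\varrho(l)$.

*Lower bound.* For $1\le x\le N$, put
$$b(x)=\Big\{\frac{\log(e\max\{1,x/s^2\})}{12T}\Big\}^{1/2}\le\sqrt{\log N/T}.$$
Checking $x\le s^2$ and $x>s^2$ separately gives
$$\min\big\{x\,b(x),\ c_0b(x)^{1-q},\ \sqrt{x/T}\,e^{-3Tb(x)^2}\big\}\gtrsim\psi(x).\tag{9}$$

In Lemma 2 take $\kappa=1$ and $\alpha=\varepsilon\varrho/n$ for a small constant $\varepsilon$. With $\delta_x$ denoting a point mass, let
$$\nu^0=\delta_0,\qquad\nu^1=(1-\alpha/b)\delta_0+(\alpha/b)\delta_b.$$
Under $\nu^1$ we have $nE|\theta_{ij}|^q=\varepsilon\varrho b^{q-1}$. By (4), $n\alpha/b\to\infty$ whenever $b\le\sqrt{\log N/T}$. Hence $\alpha\le b$ and all conditions of the lemma hold for small $\varepsilon$, provided the network is constant under the prior and
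$$\min\big\{nb,\ c_0b^{1-q},\ \sqrt{n/T}\,e^{-3Tb^2}\big\}\gtrsim\varrho,\qquad n\beta\le\frac1{64},\qquad n\beta^q\le\frac{c_0}{16}.\tag{10}$$
The definition of $D$ gives $\varrho\le Dl+\psi(D)$. There are two cases.

*Case $Dl\ge\varrho/2$.* Take $n=\lfloor N/2\rfloor$, $\beta=0$ and $b=\min\{l,b(N)\}$. No off-diagonal link is ever present. Both $Nl$ and $c_0l^{1-q}$ are at least $Dl$, and $\psi(N)\ge\varrho$. So (9) yields (10).

*Case $Dl<\varrho/2$.* Now $\psi(D)\ge\varrho/2$, so $D\ge T\varrho^2/4\to\infty$. Take $n=\lfloor D/64\rfloor$ and $b=b(D)$. We have $nl\le1/128$ and $nl^q\le c_0/64$, so some $\beta>l$ satisfies the last two conditions of (10). All $n^2$ links between the two blocks are always present. The first condition follows from (9).

In both cases Lemma 2 gives $R(L^l)\gtrsim\varrho$.

Without a network, the risk is at least $R(L^{1/2})\asymp\min\{1,\psi(N)\}$. The estimators that attain this order above do not use the network. $\square$

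### A.4 Arbitrary Binary Networks

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Total variation is at most $H$. Also, $H^2$ is at most the $\chi^2$ divergence and is subadditive over products.

**Lemma 3.** *Let $0<a\le b$, and let $f:[-b,b]\to[0,1]$ be any function. Given $\theta$, let $Y$ be Bernoulli with parameter $f(\theta)$. There are finitely supported laws $\nu^0,\nu^1$ for $\theta$ on $[-b,b]$ such that:*

1. *the mean of $\nu^1$ exceeds that of $\nu^0$ by at least $a/2$;*
2. *$E(|\theta|\mid Y)\le4a$ almost surely under both laws;*
3. *the two marginal laws of $Y$ satisfy $H^2\le4a^2/b^2$.*

*Proof.* The assertion is unchanged if we replace $f$ by $1-f$. It is also unchanged if we replace $f(x)$ by $f(-x)$, since we can reflect and exchange the two laws. Assume therefore that $f_0=f(0)\le1/2$, and put $h=f-f_0$.

*Case 1: $h(a)\ge0$ and $h(-a)\ge0$.* By reflection, assume $h(a)\ge h(-a)$. Choose $w\in[0,1]$ with $wh(a)=h(-a)$, and take
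$$\nu^0=\delta_{-a},\qquad\nu^1=w\delta_a+(1-w)\delta_0.$$
The laws of $Y$ agree, the means differ by at least $a$, and $|\theta|\le a$.

Outside Case 1, we may assume by reflection that $h(a)=-d$ with $0<d\le f_0$. Put
$$z=2af_0/d\ge2a.$$
Since $f\ge0$, it cannot keep falling at the slope $-d/a$ as far as $z$. The remaining cases use this fact.

*Case 2: $z>b$.* Take $\nu^0=\delta_0$ and $\nu^1=\delta_a$. The first two properties are immediate, and
$$H^2\le\frac{d^2}{f_0(1-f_0)}\le\frac{8a^2f_0}{z^2}\le\frac{4a^2}{b^2}.$$

When $z\le b$, define $\xi=(1-a/z)\delta_0+(a/z)\delta_z$. This law has mean $a$, and
$$g:=\int h\,d\xi=\frac az\,h(z)\ge-\frac{af_0}z=-\frac d2.$$

*Case 3: $z\le b$ and $g\le0$.* Put $w=-g/d\le1/2$, and take
$$\nu^0=w\delta_a+(1-w)\delta_0,\qquad\nu^1=\xi.$$
The laws of $Y$ agree and the means differ by at least $a/2$. Because $f(z)\le f_0\le1/2$, each value of $Y$ is at most twice as likely at $z$ as at $0$. Also $\xi(\{0\})\ge1/2$. Hence $P(\theta=z\mid Y)\le4a/z$ under $\nu^1$, which gives property 2.

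*Case 4: $z\le b$ and $g>0$.* Choose $w\in(0,1)$ with $wg=(1-w)d$, and take
$$\nu^0=\delta_0,\qquad\nu^1=w\xi+(1-w)\delta_a.$$
Under both laws $P(Y=1)=f_0$, and the means differ by $a$. Under $\nu^1$,
$$P(\theta=z,\,Y=1)=w\frac azf_0+wg\le\frac{af_0}z+d=\frac{3af_0}z.$$
So $P(\theta=z\mid Y=1)\le3a/z$. Since $P(Y=0)\ge1/2$, we also have $P(\theta=z\mid Y=0)\le2a/z$. Therefore $E(|\theta|\mid Y)\le a+3a$. $\square$

*Proof of Theorem 2.* For a small constant $\varepsilon$, set
$$n=\lfloor\min\{T,N,k_*\}/2\rfloor,\qquad\beta=0,\qquad b=T^{-1/2},\qquad a=\frac\varepsilon{\sqrt{nT}},\qquad\alpha=4a.$$
Then $n\alpha/b=4\varepsilon\sqrt n\to\infty$, $nT\alpha^2=16\varepsilon^2$ and $n\alpha\le4\varepsilon$. Since $k_*^{1-q/2}=c_0T^{q/2}$, we also have $n\alpha^q\le(4\varepsilon)^qc_0$. By Jensen's inequality, condition 1 of Lemma 2 therefore implies conditions 4 and 5 when $\varepsilon$ is small. As $n\alpha\asymp r_*$, it remains to find priors satisfying conditions 1–3.

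(a) For each pair $(i,n+j)$, apply Lemma 3 to its link probability, viewed as a function of the covariance at unit variances. Conditions 1 and 2 hold with $\kappa=1/8$. The total variation in condition 3 is at most $\sqrt{4na^2/b^2}=2\varepsilon\le1/4$.

(b) For a nonrandom rule with $m$ labels, two of the values $0,a/m,\dots,a$ receive the same label. For each pair, use the point masses at two such values, with $\kappa=1/(4m)$. For the matrix of absolute values, use $\delta_{-a}$ and $\delta_a$. In both situations the side information is constant under the prior, so Lemma 2 applies as it does with no network.

(c) The first statement follows from Theorem 1 and (4).

For the second, write $\lambda=C\sqrt{\log N/T}$. For large $C$, the event $\max_{ij}|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda/2$ has probability tending to one, uniformly over $\mathcal U$. A generalized thresholding rule vanishes on $[-\lambda,\lambda]$ and moves its argument by at most $\lambda$. On this event it returns zero if $|\sigma_{ij}|\le\lambda/2$, and otherwise has error at most $3\lambda/2$. Its error is thus at most $3|\sigma_{ij}|$.

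By (8), the unlinked entries contribute at most $3c_0(Ml_*)^{1-q}\lesssim r_*$. The network has degree $O(k_*)$, so by Lemma 1(a) the linked entries contribute $O_p(r_*)$. $\square$

### A.5 Three or More Labels

*Proof of Theorem 3. Upper bound.* If $s>\min\{N,T\}$, use $\hat\Sigma$ when $N\le T$ and zero otherwise.

If $s\le\min\{N,T\}$, use (2) and (3). Let $G_{ii}=1$ and $G_{ij}=|L_{ij}|$ for $i\ne j$. Then
$$\tilde\Sigma-\Sigma=G\circ(\hat\Sigma-\Sigma)+W,\qquad W_{ij}=L_{ij}/\sqrt T-(1-|L_{ij}|)\sigma_{ij},\qquad W_{ii}=0.$$
We have $\sum_j\pi_{ij}\le\sum_j(\sqrt T|\sigma_{ij}|)^q\le s$. By (F4), the largest row sum of $G$ has expectation $O(s+\log N)=O(s)$. Lemma 1(a), applied conditionally on $L$, bounds the expected norm of the first term by $O(\sqrt{s/T})$.

The entries of $W$ above the diagonal are independent, and they are centred by (2). A zero label occurs only when $|\sigma_{ij}|<T^{-1/2}$. So $|W_{ij}|\le T^{-1/2}$ and $EW_{ij}^2\le2\pi_{ij}/T$. By (F2), $E\|W\|\lesssim\sqrt{s/T}$.

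*Lower bound.* Let $n=\lfloor\min\{T,N,s\}/2\rfloor$. Consider $\Sigma=I+e_1u^\intercal+ue_1^\intercal$, with $u$ supported on $\{2,\dots,n+1\}$.

For each $j$ in this set, look at the $m+1$ values $k\varepsilon/\sqrt T$, $0\le k\le m$. Two of them share a most likely label for $L_{1j}$, so their label laws are within total variation $1-1/m$. Draw the $u_j$ independently and uniformly from these two values. If $m\varepsilon\le1/2$, every resulting matrix lies in $\mathcal U$ and has spectrum in $[1/2,3/2]$.

Changing one $u_j$ changes $\Sigma$ by at most $\sqrt2\,m\varepsilon/\sqrt T$ in Frobenius norm. The two sample laws then have Kullback–Leibler divergence $O(m^2\varepsilon^2)$. For small $\varepsilon$, their total variation is at most $1/(2m)$. The joint laws of $(X,L)$ are therefore within total variation $1-1/(2m)$.

It follows that any guess of $u_j$ fails with probability at least $1/(4m)$. Hence $E|\tilde\sigma_{1j}-u_j|\ge\varepsilon/(8m\sqrt T)$ for every estimator, and
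$$E\|\tilde\Sigma-\Sigma\|\ge n^{-1/2}\sum_{j=2}^{n+1}E|\tilde\sigma_{1j}-u_j|\gtrsim\sqrt{n/T}.\qquad\square$$
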